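# Exact Persistent Homology via Sparse Subcomplexes: Learned Filtrations for Point Clouds of Bounded Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

Filtration learning adapts persistent homology to a task by training the way in which balls grow around the points of a cloud. Persistence must be recomputed at every training step, and in degree $k$ this involves about $N^{k+2}$ simplices for $N$ points. We prove that, in fixed Euclidean dimension and for fixed $k\ge1$, every weighted Rips filtration has a subfiltration with $O(N^k\log^2N)$ simplices and *exactly* the same integral persistent homology in degrees at most $k$. The same holds for balls growing at arbitrary speeds, for convex bodies of bounded eccentricity, and for Rips filtrations of doubling metrics. The exponent $k$ is optimal for doubling metrics, and for $k\le2$ it is optimal for weighted points in the plane. Over a fixed finite field, and with constant-time access to contact times, a randomized algorithm computes the exact diagrams in time $O(N^{2.53})$ for $k=1$ and $\tilde O(N^{k\omega})$ for $k\ge2$, where $\omega$ is the matrix multiplication exponent. For Rips filtrations of doubling metrics, degree one takes time $\tilde O(N^\omega)$, and a smaller exponent would also hold for triangle detection in graphs.

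## 1 Introduction

Persistent homology supplies machine learning models with global features of point clouds, such as loops and cavities. These features depend on the filtration, so it is natural to learn the filtration from data. Hofer et al. (2020) did this for graphs. Nishikawa, Ike and Yamanishi (2023) did it for point clouds, with a network that assigns a weight $w(x)$ to each point and grows the balls $B(x;t-w(x))$. See Carrière et al. (2026) for a survey.

One training step of such a model consists of the following parts:

- (i) evaluate the network that defines the filtration;
- (ii) compute the persistence diagram;
- (iii) evaluate the loss and propagate its gradient through the diagram.

For $N$ points, the network of Nishikawa et al. performs (i) in $O(N^2)$ time. Their bound for (ii), in degree one, is $O(N^9)$. They regard this cost as a principal limitation of the method and leave its reduction open. They also suggest letting the balls grow at different speeds.

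The usual remedy is an approximating sparse filtration. It changes the diagram, and closeness of diagrams does not imply closeness of their gradients. In this paper, we study how far a learned filtration can be reduced with no change to its diagram.

### 1.1 Contributions

Fix a degree $k\ge1$. We consider filtrations in which every point of a cloud in a doubling space grows its own fat body. This includes all weighted Rips filtrations in $\mathbb R^d$ for fixed $d$, with no assumption on the weights or on the spacing of the points. We also consider doubling distance matrices, either with equal radii, or with arbitrary radii and polynomial spread. Our contributions are as follows.

1. Each of these filtrations has a subfiltration with $O(N^k\log^2N)$ simplices and the same persistent homology in degrees at most $k$, for all coefficients at once (Theorem 4.1). In particular, the loops of any learned weighted Rips filtration in $\mathbb R^d$ are carried by a complex of nearly linear size.
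2. For Euclidean and distance-matrix inputs, we compute the exact diagrams over a finite field by a randomized algorithm (Theorem 4.2). The bound $O(N^9)$ above becomes $O(N^{2.53})$, which is less than the number of triangles. In degree $k\ge2$ the time is $\tilde O(N^{k\omega})$.
3. The size exponent $k$ cannot be lowered for doubling metrics, nor, when $k\le2$, for weighted points in the plane. For degree-one Rips persistence of doubling metrics, our time $\tilde O(N^\omega)$ has the optimal exponent unless triangles can be detected faster than matrices can be multiplied (Theorem 5.1).

The construction attaches $O(\log^2N)$ auxiliary points, called hubs, to each data point. The hubs do not depend on the learned parameters. Whenever two bodies meet, one of them contains a hub shared by both points. This lets us replace any $k$-simplex, at the moment it appears, by boundedly many simplices from a small family.

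### 1.2 Related work

Sheehy (2013) constructed linear-size approximations of Rips filtrations of doubling metrics, and Buchet et al. (2016) treated weighted filtrations. McCabe (2026) proves lower bounds for approximations of Rips filtrations.

The closest exact construction is the reduced Rips filtration of Koyama, Mémoli, Robins and Turner (2023). In bounded dimension it preserves degree-one persistence with $O(N^2)$ triangles. Its degree-$k$ version retains all $\Theta(N^{k+1})$ simplices of dimension $k$. On a complex of that size, the general algorithm of Milosavljević et al. (2011) has the bound $O(N^{(k+1)\omega})$. Further exact reductions include the distilled filtration (Koyama, Robins and Turner, 2024) and edge collapses (Boissonnat and Pritam, 2020). We know of no worst-case size bound for them comparable to Theorem 4.1. Giunti and Wright (2026) study worst cases of barcode reduction on Rips filtrations.

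Goff (2011) bounded the Betti numbers of a single unweighted Rips complex in $\mathbb R^d$, by $O(N)$ in degree one and $o(N^k)$ in degree $k\ge2$. Such bounds do not provide a small subcomplex carrying the homology at all scales.

Several of our tools come from other subjects. The recursion that places the hubs follows the semi-separated pair decomposition of Abam and Har-Peled (2012). Cliques of objects containing a common point are used in hop spanners for a single intersection graph (Conroy and Tóth, 2022; Chan and Huang, 2023). Lemma B.1 is a known type of rank-profile bound (Storjohann and Yang, 2015), which we prove by the sampling method of Karger (1998). The grouping in Lemma B.4 follows Czumaj et al. (2007).

## 2 Background

### 2.1 Filtrations for Point Clouds

We write $|xy|$ for distance and $B(x;r)$ for a closed ball. A metric space is *$\lambda$-doubling* if every ball of radius $2r$ is covered by $\lambda$ balls of radius $r$. A *$\delta$-net* of a set is a maximal subset whose pairwise distances exceed $\delta$. In a doubling space, a ball of radius $O(\delta)$ contains $O(1)$ points of a $\delta$-net.

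Let $X$ have $N\ge2$ points. Our filtrations are specified by symmetric *entry times* $f(x,y)\in\mathbb R\cup\{\infty\}$, where $x=y$ is allowed. For nonempty $\sigma\subset X$, put
$$
f(\sigma)=\max_{x,y\in\sigma}f(x,y),\qquad R_t=\{\sigma\mid f(\sigma)\le t\}.
$$
Simplices with $f(\sigma)=\infty$ are ignored. Whenever we refer to the first time of an event, we assume that it is attained, or that it is $\infty$ because the event never occurs.

**Growing bodies.** Let $0<\alpha\le1$. A set $U$ is *$\alpha$-fat about $x$* if every $z\in U$ satisfies the following:

- (F1) $B(x;\alpha|xz|)\subset U$;
- (F2) for $0<\ell\le|xz|$, the set $U\cap B(z;\ell)$ contains a ball of radius $\alpha\ell$.

A convex set $U\subset\mathbb R^d$ with $B(x;r)\subset U\subset B(x;Cr)$ is $1/(2C)$-fat about $x$. For (F2), shrink $U$ towards $z$ by the factor $\ell/(2Cr)$. The empty set is also fat.

We treat three settings.

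- **(S1)** $X$ lies in a $\lambda$-doubling space $M$. Each $x\in X$ has an increasing family of sets $U_x(t)\subset M$ that are $\alpha$-fat about $x$. The value $f(x,y)$ is the first time at which $U_x(t)$ meets $U_y(t)$.
- **(S2)** $X$ is a $\lambda$-doubling metric space and $f(x,y)=|xy|/2$. This is the Rips filtration, with radii $r_x(t)=t$ for $t\ge0$.
- **(S3)** $X$ is a $\lambda$-doubling metric space whose *spread*, the ratio of its largest to its smallest positive distance, is $N^{O(1)}$. Each point has a nondecreasing radius $r_x(t)\in\{-\infty\}\cup[0,\infty)$. The value $f(x,y)$ is the first time at which $|xy|\le r_x(t)+r_y(t)$.

Taking $M=\mathbb R^d$ and $U_x(t)=B(x;t-w(x))$ in (S1) gives the weighted Rips filtration $R[X,w]$ of Nishikawa et al. (2023). Setting (S1) also contains learned speeds, the Rips versions of the DTM filtrations of Anai et al. (2020), and growing ellipsoids of bounded eccentricity.

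In (S2) and (S3), we set $M=X$, $\alpha=1$ and $U_x(t)=B(x;r_x(t))$. In all three settings, $f(x,y)\le t$ whenever $U_x(t)$ and $U_y(t)$ share a point.

### 2.2 Persistent Homology

**Exact subfiltrations.** We write $\mathsf C_j$, $\mathsf Z_j$ and $\mathsf B_j$ for chains, cycles and boundaries. A *subfiltration* is an increasing family of subcomplexes $S_t\subset R_t$. A simplex may enter $S$ later than it enters $R$. The *size* of $S$ is the number of simplices in $\bigcup_tS_t$.

We call $S$ *$k$-exact* over a coefficient ring if the inclusion induces an isomorphism $H_j(S_t)\to H_j(R_t)$ for all $t$ and all $j\le k$. These isomorphisms commute with the maps of the filtrations, so over a field the diagrams in these degrees coincide. By the universal coefficient theorem, $k$-exactness over $\mathbb Z$ implies $k$-exactness over every field.

**Cost of computation.** We use a real RAM in which two kinds of contact times can be evaluated in constant time: the entry time $f(x,y)$, and the first time $e_p(x)$ at which $U_x(t)$ contains a given point $p$. For $R[X,w]$ they are
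$$
f(x,y)=\max\Big\{w(x),\,w(y),\,\tfrac12\big(|xy|+w(x)+w(y)\big)\Big\},\qquad e_p(x)=w(x)+|xp|.
$$
Implied constants may depend on $k,d,\lambda,\alpha$, the coefficient field, and the exponent in the spread bound. The notation $\tilde O$ also hides powers of $\log N$.

We fix $\omega\ge2$ such that $n\times n$ matrices, over the coefficient field or over $\mathbb Q$, can be multiplied with $O(n^\omega)$ operations. We may assume $\omega<2.372$ (Vassilevska Williams et al., 2024). The diagrams of a filtration with $n$ simplices can then be computed in $\tilde O(n^\omega)$ time (Milosavljević et al., 2011).

## 3 Proposed Framework

The construction must meet three requirements.

1. It must work for arbitrary growth rules, under which a very small body may meet a very large one.
2. The same few $k$-simplices must generate the homology at all times.
3. Each discarded $k$-simplex must have a short replacement, so that the relations stay sparse.

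Hubs address the first requirement, and core simplices address the other two.

### 3.1 Hubs and Core Simplices

A *hub system* assigns a finite set $P(x)\subset M$ to each $x\in X$ so that

> **(H)** if $a\ne b$ and $f(a,b)\le t$, then some $p\in P(a)\cap P(b)$ lies in $U_a(t)\cup U_b(t)$.

Lemma A.1 constructs one with $\Lambda:=\max_x|P(x)|=O(\log^2N)$. For a hub $p$, put
$$
X_p=\{x\mid p\in P(x)\},\qquad Q_p(t)=\{x\in X_p\mid e_p(x)\le t\}.
$$
The bodies of the points of $Q_p(t)$ all contain $p$. Hence $Q_p(t)$ is empty or a simplex of $R_t$.

For a possibly empty set $\tau\subset X$, fix a point $\nu_p(\tau)\in X_p$ that minimizes
$$
y\longmapsto\max\big(\{e_p(y)\}\cup\{f(x,y)\mid x\in\tau\}\big).
$$
Thus $\nu_p(\tau)$ is the first point whose body has reached $p$ and which is adjacent or equal to every point of $\tau$.

A $k$-simplex $\sigma$ is a *core simplex* if it has a vertex $v$ with $v=\nu_p(\tau)$, where $\tau\subset\sigma\setminus\{v\}$ and $p$ is a hub of some vertex of $\sigma\setminus\{v\}$. Such a simplex is determined by $k$ of its vertices together with $\tau$ and $p$. The number $m$ of core simplices therefore satisfies
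$$
m\le k\,2^k\Lambda\binom Nk=O(N^k\log^2N).\tag{1}
$$

Lemma A.2 replaces each $k$-simplex $\sigma$ by a sum $\rho(\sigma)$ of $O(1)$ oriented core simplices. The difference bounds a chain on a set $D(\sigma)$ of $O(1)$ simplices, all present at time $f(\sigma)$. For example, let $k=1$, and let the body of $b$ contain a hub $p$ shared with $a$. If the four vertices below are distinct, a non-core edge $ab$ is replaced by the path
$$
a,\quad\nu_p(\{a\}),\quad\nu_p(\emptyset),\quad b.
$$

### 3.2 The Sparse Subfiltration

Let $G_t$ consist of the simplices of $R_t$ of dimension less than $k$ and the core simplices of $R_t$. Extend $\rho$ linearly. Go through the $(k+1)$-simplices $\eta$ in order of entry time, and *keep* $\eta$ if $\rho(\partial\eta)$ is not a linear combination of the corresponding vectors of the simplices already kept. Define
$$
S_t=G_t\ \cup\bigcup_{\eta\text{ kept},\ f(\eta)\le t}\Big(\{\eta\}\cup\bigcup_{\sigma\text{ a facet of }\eta}D(\sigma)\Big),\tag{2}
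$$
with all faces included.

**Remark 3.1.** The hubs depend only on $X$, $M$ and $\alpha$, so they can be computed once before training. The core simplices and the kept simplices change with the learned parameters.

## 4 Size and Cost of the Sparse Subfiltration

The following theorem is our main result. Its proof is given in Appendix A.

**Theorem 4.1.** *Fix $k\ge1$. In each of the settings (S1), (S2) and (S3), the filtration $R$ has a subfiltration of size $O(N^k\log^2N)$ that is $k$-exact over $\mathbb Z$. In particular, this holds for $R[X,w]$ for every $X\subset\mathbb R^d$, with $d$ fixed, and every $w\colon X\to\mathbb R$.*

Consequently, no choice of weights, speeds or uniformly fat shapes in $\mathbb R^d$ produces more than $O(N^k\log^2N)$ points in the $k$th diagram. The next theorem, proved in Appendix B, shows that the subfiltration can be found quickly.

**Theorem 4.2.** *Fix $k\ge1$ and a finite field $\mathbb F$. Consider (S1) with $M=\mathbb R^d$, or (S2), or (S3), in the model of §2.2. With probability at least $1-1/N$, a randomized algorithm computes a subfiltration of size $O(N^k\log^2N)$ that is $k$-exact over $\mathbb F$, together with the persistence diagrams of $R$ in degrees at most $k$. Its running time is*

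1. *$\tilde O(N^{k\omega})$ if $k\ge2$;*
2. *$O(N^{2.53})$ if $k=1$;*
3. *$\tilde O(N^\omega)$ if $k=1$ in setting (S2).*

**Remark 4.3.** With ordinary Gaussian elimination in place of fast matrix multiplication, the proof of part 1 gives $\tilde O(N^{3k})$ for every $k\ge1$. In degree one, this is cubic in the number of points, up to logarithms.

**Remark 4.4.** Suppose that the entry times are differentiable in the network parameters and that their order, including ties, is locally constant. Then each finite coordinate of the diagram is locally one of the functions $f(x,y)$ (see Carrière et al., 2021). It can be identified in the sorted list of entry times. The algorithm therefore also returns exact gradients at such parameters.

## 5 Lower Bounds

A complex with $k$th Betti number $\beta_k$ has at least $\beta_k$ simplices. Parts 1 and 2 below therefore apply to every exact simplicial model, whether or not it is a subfiltration. The proof is given in Appendix C.

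**Theorem 5.1.** *The following hold over any field.*

1. *For every $n$, there are weighted Rips complexes in $\mathbb R^2$ on $2n$ points with $\beta_1=n-1$, and on $3n$ points with $\beta_2=(n-1)^2$.*
2. *For every fixed $k\ge1$, there are $N$-point metric spaces with doubling constant $O(k)$ and spread $O(N)$ that have a Rips complex with $\beta_k\ge N^{k-o(1)}$.*
3. *Let $\gamma\ge2$. If degree-one Rips diagrams of $15$-doubling metric spaces can be computed in $O(N^\gamma)$ time, then triangles in $n$-vertex graphs can be detected in $O(n^\gamma)$ time.*

Part 1 shows that weights change the extremal behaviour, since without weights $\beta_2=o(N^2)$ in every fixed Euclidean dimension (Goff, 2011).

**Remark 5.2.** The spread assumption in (S3) cannot be dropped. For $1\le i,j\le n$, take points $a_i,b_j$ with
$$
|a_ia_{i'}|=|i-i'|/n,\qquad |a_ib_j|=2^j,\qquad |b_jb_{j'}|=2^j+2^{j'}\quad(j\ne j').
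$$
This space has bounded doubling constant. With radius $1/(3n)$ at $a_i$ and $2^j-1/(3n)$ at $b_j$, the complex is the graph $K_{n,n}$, which has $\beta_1=(n-1)^2$.

## 6 Conclusion

We showed that filtrations by growing fat bodies in bounded dimension can be reduced to $O(N^k\log^2N)$ simplices without changing their persistent homology up to degree $k$. This lowers the worst-case cost of learning weights, and it extends the same bounds to learning speeds and shapes.

**Limitations and future work.** We have not implemented the algorithm, and its constants grow rapidly with the dimension and the degree. We do not know whether the logarithmic factors are necessary. For $k\ge3$, our size lower bound concerns doubling metrics rather than Euclidean clouds. We prove no matching time lower bound for parts 1 and 2 of Theorem 4.2. It would also be useful to update the subfiltration between training steps instead of rebuilding it.

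# Appendix

## A Proof of Theorem 4.1

We first construct the hubs.

**Lemma A.1.** *In each setting there is a hub system with $\Lambda=O(\log^2N)$ that does not depend on the choice of the bodies or radii. If $M=\mathbb R^d$ or $M=X$, it can be computed in $\tilde O(N^2)$ time.*

*Proof.* If $f(a,b)\le t$, then, after possibly exchanging $a$ and $b$,
$$
B(a;\alpha|ab|/2)\subset U_a(t).\tag{3}
$$
In (S1), a common point of the two bodies is at distance at least $|ab|/2$ from $a$ or from $b$, and (F1) applies. In (S2) and (S3), one of the two radii is at least $|ab|/2$.

To *serve the scale $\ell$ on $Y\subset X$*, take an $(\alpha\ell/2)$-net of $Y$, and give each $x\in Y$ the net points within distance $3\ell$ as hubs. This adds $O(1)$ hubs per point. It ensures (H) for all $a,b\in Y$ with $\ell\le|ab|\le2\ell$. Indeed, under (3), the net point nearest to $a$ lies in $U_a(t)$ and is a hub of both points. In (S3), serving $O(\log N)$ scales on $X$ completes the construction.

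In (S1) and (S2) we use a recursion, starting from $Y=X$. Let $n=|Y|$ and $c=1/(2\lambda^3)$. If $cn\le1$, make every point of $Y$ a hub of every point of $Y$. Then (H) holds within $Y$ by (3).

Otherwise, let $B(o;s)$ have the least radius among balls that are centered in $Y$ and contain at least $cn$ points of $Y$. Note that $s>0$. Cover $B(o;2s)$ by $\lambda^3$ balls of radius $s/4$. Each of them that meets $Y$ lies in a ball of radius $s/2$ centered in $Y$, so it contains fewer than $cn$ points of $Y$. Hence $|Y\cap B(o;2s)|\le n/2$.

By the pigeonhole principle, some interval $(s',s'+s/n]\subset(s,2s]$ contains no distance $|oy|$ with $y\in Y$. Put $Y'=Y\cap B(o;s')$ and $Y''=Y\setminus Y'$. Both sets have at most $(1-c)n$ points, and all distances between them exceed $s/n$. We recurse on both, and add the following hubs for the pairs $a\in Y'$, $b\in Y''$.

First, serve on $Y$ all scales $2^js/n\le4s/\alpha$ with $j\ge0$. This adds $O(\log N)$ hubs per point and handles the pairs with $|ab|\le4s/\alpha$.

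Second, give every point of $Y$ the hub $o$ and all points of an $\alpha s$-net of $B(o;5s/\alpha)\subset M$. This adds $O(1)$ hubs. Suppose that $|ab|>4s/\alpha$ and $f(a,b)\le t$, and recall that $|ao|\le2s$. In (S2) we have $t>2s$, so $o\in U_a(t)$. In (S1), take $z\in U_a(t)\cap U_b(t)$.

- If $|az|\ge2s/\alpha$, then $o\in U_a(t)$ by (F1).
- Otherwise $|oz|\le4s/\alpha$ and $|bz|\ge s$. By (F2) with $\ell=s$, the body $U_b(t)$ contains a ball of radius $\alpha s$ centered in $B(o;5s/\alpha)$. It therefore contains a point of the net.

This proves (H). The recursion has depth $O(\log N)$, which gives the bound on $\Lambda$. A call on $n$ points takes $\tilde O(n^2)$ time, and the sets at a given depth are disjoint. ∎

Next, we replace each $k$-simplex by core simplices.

**Lemma A.2.** *Let $\sigma$ be a $k$-simplex and $t=f(\sigma)$. There is a set $D(\sigma)$ of $O(1)$ simplices of dimension $k+1$ in $R_t$ with the following property. The simplex $\sigma$, and each $k$-face of a member of $D(\sigma)$, is congruent to a sum of $O(1)$ oriented core simplices of $R_t$, modulo integer combinations of the boundaries of members of $D(\sigma)$.*

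*Proof.* Apply (H) to two vertices of $\sigma$. We obtain a hub $p$ of both, with one of the two vertices in $Q_p(t)$. Keep $p$ and $t$ fixed.

Call a partition $\sigma'=\tau\sqcup\kappa$ of a $k$-simplex of $R_t$ *admissible* if $\emptyset\ne\kappa\subset Q_p(t)$ and $|\sigma'\cap X_p|\ge2$. The simplex $\sigma$ has such a partition. We prove the assertion, at the fixed time $t$, for every admissibly partitioned $\sigma'$ by induction on $|\tau|$.

Let $v=\nu_p(\tau)$. Any $y\in\kappa$ satisfies $e_p(y)\le t$ and $f(x,y)\le t$ for all $x\in\tau$. By minimality, so does $v$. Since $\kappa\cup\{v\}\subset Q_p(t)$, it follows that $\sigma'\cup\{v\}\in R_t$. There are three cases.

- If $v\in\kappa$, then $\sigma'$ is a core simplex, and no $(k+1)$-simplex is needed.
- If $v\in\tau$, move $v$ from $\tau$ to $\kappa$ and apply the induction hypothesis.
- If $v\notin\sigma'$, use the simplex $\eta=\sigma'\cup\{v\}$. Modulo $\partial\eta$, the simplex $\sigma'$ is a signed sum of the facets $\eta\setminus\{u\}$ with $u\in\sigma'$. For $u\in\kappa$, this facet is a core simplex, because $\sigma'\setminus\{u\}$ contains $\tau$ and a point of $X_p$. For $u\in\tau$, it has the admissible partition $(\tau\setminus\{u\})\sqcup(\kappa\cup\{v\})$. Take $\eta$ together with the sets supplied for these facets by induction.

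When $\tau=\emptyset$, no case uses the induction hypothesis. The depth and branching of the recursion are at most $k$, which gives the size bounds. ∎

Let $\rho(\sigma)$ be the resulting sum of core simplices. If $\sigma$ is itself a core simplex, we take $\rho(\sigma)=\sigma$ and $D(\sigma)=\emptyset$. Thus $\rho$ maps $\mathsf C_k(R_t)$ to $\mathsf C_k(G_t)$ and is the identity on $\mathsf C_k(G_t)$.

**Lemma A.3.** *Take coefficients in $\mathbb Z$ or in a field. Suppose that, for every $t$, the vectors $\rho(\partial\eta)$ with $\eta$ kept and $f(\eta)\le t$ generate $\rho(\mathsf B_k(R_t))$. Then the subfiltration (2) is $k$-exact.*

*Proof.* Let $K$ be $S_t$ or $R_t$. By Lemma A.2,
$$
\mathsf C_k(K)=\mathsf C_k(G_t)+\mathsf B_k(K).
$$
Hence $\mathsf B_{k-1}(K)=\mathsf B_{k-1}(G_t)$. The complexes $S_t$ and $R_t$ have the same $(k-1)$-skeleton, so the inclusion is an isomorphism on homology in degrees below $k$. The same identity gives
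$$
H_k(K)\cong\mathsf Z_k(G_t)\big/\big(\mathsf C_k(G_t)\cap\mathsf B_k(K)\big),
$$
compatibly with the inclusion.

It remains to show that every $z\in\mathsf C_k(G_t)\cap\mathsf B_k(R_t)$ bounds in $S_t$. We have $z=\rho(z)\in\rho(\mathsf B_k(R_t))$. Thus $z$ is a combination of vectors $\rho(\partial\eta)$ with $\eta$ kept and $f(\eta)\le t$. Each such vector differs from $\partial\eta$ by boundaries of members of the sets $D(\sigma)$, where $\sigma$ is a facet of $\eta$. All these simplices belong to $S_t$. ∎

Over a field, at most $m$ simplices are kept. Over $\mathbb Z$, a new relation need not increase the rank, so we use the following count.

**Lemma A.4.** *Let $v_1,\dots,v_L\in\mathbb Z^m$ have Euclidean norm at most $C$, where $C\ge1$. If no $v_i$ is an integer combination of its predecessors, then $L\le m(1+\log_2C)$.*

*Proof.* Let $\Delta_i$ be the covolume, in its real span, of the lattice generated by $v_1,\dots,v_i$, and let $\Delta_0=1$. The number $\Delta_i^2$ is a positive integer, so $\Delta_i\ge1$. At most $m$ steps increase the rank. Each of these multiplies the covolume by the distance from $v_i$ to the previous span, which is at most $C$. Every other step divides the covolume by an index of at least two. There are therefore at most $m\log_2C$ other steps. ∎

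*Proof of Theorem 4.1.* Perform the selection of §3.2 over $\mathbb Z$. It satisfies the hypothesis of Lemma A.3. The vectors $\rho(\partial\eta)$ have bounded norm, so $O(m)$ simplices are kept by Lemma A.4. Each contributes $O(1)$ simplices to (2). The $(k-1)$-skeleton has $O(N^k)$ simplices. The size bound now follows from (1). ∎

## B Proof of Theorem 4.2

### B.1 Selecting the relations

The *greedy basis* of a list of vectors consists of those that are not in the span of their predecessors.

**Lemma B.1.** *Let $L,m\le N^{O(1)}$. The greedy basis of $L$ vectors in $\mathbb F^m$, each with $O(1)$ nonzero entries, can be found with probability at least $1-1/N$ in time $\tilde O(L+m^\omega)$.*

*Proof.* For $\tilde O(m)$ vectors, fast Gaussian elimination takes $\tilde O(m^\omega)$ time (Ibarra et al., 1982). For a longer list, sample each vector independently with probability $1/2$, and recursively find the greedy basis $v_1,\dots,v_r$ of the sample. Say that a vector *survives* if it is not in the span of the sampled vectors preceding it. Deleting the other vectors does not change the greedy basis.

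Expose the coins in the order of the list. Whether a vector survives is determined before its own coin is seen, and each sampled survivor increases the rank of the sample. There are at most $m$ such increases. Hence there are $O(m+\log N)$ survivors, except with probability at most any prescribed inverse power of $N$. We finish by elimination on the survivors.

To find the survivors, extend $v_1,\dots,v_r$ to a basis and compute its dual basis $\phi_1,\dots,\phi_m$. Choose independent uniform $\xi_j\in\mathbb F$, and form all functionals $\psi_i=\sum_{j>i}\xi_j\phi_j$ in $O(m^2)$ time. If $v$ is in the span of $v_1,\dots,v_i$, then $\psi_i(v)=0$. Otherwise $\psi_i(v)\ne0$ with probability at least $1/2$. An evaluation takes $O(1)$ time, and $O(\log N)$ repetitions make all tests correct with the required probability.

With high probability the recursion has depth $O(\log N)$. A union bound completes the proof. ∎

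Call a list of $(k+1)$-simplices *sufficient* if, for every $t$, the boundaries of its members in $R_t$ span $\mathsf B_k(R_t)$.

Since $\sum_p|X_p|\le\Lambda N$, all values $\nu_p(\tau)$ with $|\tau|\le k$ can be tabulated in $\tilde O(N^{k+1})$ time. So can all $\rho(\sigma)$ and $D(\sigma)$. Given a sufficient list of length $L$, sort it by entry time, and keep the simplices whose vectors $\rho(\partial\eta)$ form the greedy basis. By Lemma A.3, the subfiltration (2) is $k$-exact. We obtain it, and then its diagrams, in time
$$
\tilde O\big(N^{k+1}+L+N^{k\omega}\big).\tag{4}
$$

*Proof of Theorem 4.2, part 1.* The list of all $(k+1)$-simplices is sufficient, and $k+2\le k\omega$ for $k\ge2$. ∎

### B.2 Triangles with equivalent boundaries

For $k=1$, we need a sufficient list of $\tilde O(N^2)$ triangles. Write $[xy]$ for an oriented edge, with $[xx]=0$, and put $\partial(x,y,z)=[xy]+[yz]+[zx]$. Triples with a repeated vertex have zero boundary and may be omitted from any list.

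Let $\mathcal L_0$ consist of the triples $(x,\nu_p(\{x\}),y)$ and $(x,\nu_p(\emptyset),y)$, for all hubs $p$, all $y\in X_p$ and all $x\in X$. It has at most $2\Lambda N^2$ members. Let $V_t$ be the span of the boundaries of its members in $R_t$. Call two points *$t$-close* if they are equal or lie in a common set $Q_p(t)$.

**Lemma B.2.** *If $\{x,y,y'\}\in R_t$ and $y,y'$ are $t$-close, then $\partial(x,y,y')\in V_t$.*

*Proof.* We may assume that $y,y'\in Q_p(t)$. Put $o=\nu_p(\emptyset)$ and $v=\nu_p(\{x\})$. Both lie in $Q_p(t)$, and $f(x,v)\le t$. Modulo $V_t$, we have $[xy]\equiv[xv]+[vy]$, and likewise for $y'$. Hence $\partial(x,y,y')\equiv\partial(v,y,y')$. Moreover, $[uu']\equiv[ou']-[ou]$ for all $u,u'\in Q_p(t)$, which gives $\partial(v,y,y')\equiv0$. ∎

A *cell* is a subset of $X$ with an activation time for each element, such that the elements active by time $t$ are pairwise $t$-close. Examples are a subset of $X_p$ with activation times $e_p$, and a singleton $\{a\}$ activated at $f(a,a)$.

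For cells $A,B$, let $g(a,b)$ be the maximum of $f(a,b)$ and the two activation times. Let $\Gamma_t(A,B)$ be the bipartite graph on the disjoint union of $A$ and $B$ whose edges are the pairs with $g(a,b)\le t$. A rectangle $A'\times B'\subset A\times B$ is *coherent* if, for each $t$, all edges of $\Gamma_t(A,B)$ in it belong to one component of $\Gamma_t(A,B)$. Subrectangles of coherent rectangles are coherent, as are rectangles with a singleton side.

For three cells, a *block* is a product $A'\times B'\times C'$ of subsets whose three rectangular faces are coherent. We write $g(a,b,c)$ for the maximum of the three pair values.

**Lemma B.3.**

1. *For cells $A,B$, one can partition $A\times B$ into coherent rectangles in $\tilde O(|A||B|)$ time, so that each element belongs to a side of $O(\log N)$ rectangles.*
2. *All triples of a block with $g(a,b,c)\le t$ have the same boundary modulo $V_t$.*

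*Proof.* Insert the pairs of finite $g$-value in increasing order. Store each component as a list, concatenate lists when components merge, and finally concatenate the remaining lists. Every component at every time is then an interval of the final list.

Halve this list recursively. Whenever an interval is cut into a left half $I$ and a right half $I'$, output $(A\cap I)\times(B\cap I')$ and $(A\cap I')\times(B\cap I)$, if nonempty. These rectangles partition $A\times B$. A component with an edge in one of them meets both $I$ and $I'$, so it contains the last element of $I$. This proves part 1.

For part 2, fix a triple $(a_0,b_0,c_0)$ of the block with $g\le t$. For an edge $(a,b)$ of $\Gamma_t(A,B)$, put
$$
\langle a,b\rangle=[a_0a]+[ab]+[bb_0].
$$
If $(a,b')$ is another edge, then Lemma B.2 gives
$$
\langle a,b\rangle-\langle a,b'\rangle=\partial(a,b,b')+\partial(b,b_0,b')\in V_t.
$$
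The same argument applies when $a$ varies. Thus $\langle a,b\rangle$ is constant modulo $V_t$ on each component. Define $\langle b,c\rangle$ and $\langle c,a\rangle$ similarly. Since $\partial(a,b,c)=\langle a,b\rangle+\langle b,c\rangle+\langle c,a\rangle$, the claim follows from coherence. ∎

Call a family of blocks *covering* if every triangle $\eta$ either satisfies $\partial\eta\in V_{f(\eta)}$ or occurs in a block with $g$-value $f(\eta)$. By Lemma B.3, adding to $\mathcal L_0$ one triple of least $g$-value from each block of a covering family gives a sufficient list.

### B.3 Finding the earliest triples

The *area* of a nonempty product $A\times B\times C$ is $|A||B|+|B||C|+|C||A|$.

**Lemma B.4.** *Suppose that pair values $g$ are given on the three faces of a product of area $E$ whose sides have at most $N$ elements.*

1. *A triple minimizing $g(a,b,c)$ can be found in $\tilde O(EN^{\omega-2})$ time.*
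2. *A minimizing pair $(b,c)$ for every $a\in A$ can be found in total time $\tilde O(EN^{0.529})$.*

*Proof.* If the side lengths are $n\le n'\le n''$, cut the product into $O(n'n''/n^2)$ products with all sides at most $n$. It suffices to solve the two problems on each of these in times $\tilde O(n^\omega)$ and $\tilde O(n^{2.529})$.

For part 1, use binary search among the pair values. Each step is a triangle detection, which one matrix product decides. The product also identifies two vertices of a triangle, and a scan finds the third.

For part 2, run the binary searches for all $a$ simultaneously. In one round, we have thresholds $t_a$ and must decide for each $a$ whether some $g(a,b,c)\le t_a$. Let $\mu=0.5286$. Sort $A$ by threshold and cut it into $O(n^{1-\mu})$ consecutive groups of size $O(n^\mu)$. Assign each pair $(b,c)$ to the first group whose largest threshold is at least $g(b,c)$, if there is one.

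For a given group, the pairs assigned to later groups, or to none, are irrelevant. Its own pairs are checked directly, at a total cost of $O(n^{2+\mu})$ over all groups. The pairs assigned to earlier groups satisfy $g(b,c)\le t_a$ throughout the group. To check them, multiply the indicator matrix of $g(a,b)\le t_a$ by their indicator matrix, and inspect the entries $(a,c)$ with $g(a,c)\le t_a$.

The product of an $n^\mu\times n$ matrix and an $n\times n$ matrix takes $O(n^{2.0572})$ operations (Le Gall and Urrutia, 2018). A round therefore takes $\tilde O(n^{2.529})$ time. Minimizers are recovered by scans as before. ∎

*Proof of Theorem 4.2, part 2.* Consider a triangle at its entry time $t$, and apply (H) to its three edges. For each edge, the body of one endpoint contains a hub shared by both endpoints. No vertex belongs to all three edges, so at least two different vertices play this role. Call two of them $b,c$, and call the third vertex $a$. If $p,q,u$ are the hubs of $ab,ac,bc$, then
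$$
(a,b,c)\in A\times B\times C:=(X_p\cap X_q)\times(X_p\cap X_u)\times(X_q\cap X_u).
$$
Moreover, $b$ lies in $Q_p(t)$ or $Q_u(t)$, and $c$ lies in $Q_q(t)$ or $Q_u(t)$.

Take all nonempty products of this form. For each, take the four ways of making $B$ a cell using $e_p$ or $e_u$, and $C$ a cell using $e_q$ or $e_u$. Any two coordinates determine $(p,q,u)$ up to $\Lambda^3$ choices. These products therefore have total area $O(\Lambda^3N^2)$, and they can be listed in $\tilde O(N^2)$ time.

Partition each $B\times C$ into coherent rectangles $B'\times C'$ by Lemma B.3. The products $A\times B'\times C'$ still have total area $\tilde O(N^2)$. Their slices $\{a\}\times B'\times C'$ form a covering family of $\tilde O(N^2)$ blocks. Part 2 of Lemma B.4 finds all their earliest triples in $\tilde O(N^{2.529})$ time. Now apply (4). ∎

*Proof of Theorem 4.2, part 3.* In (S2), two distinct points with $|yy'|\le t/2$ are $t$-close. Indeed, (H) at time $|yy'|/2$ gives a shared hub within distance $3|yy'|/2\le t$ of both. By Lemma B.2, we only need to cover triangles whose sides all exceed half of their entry time.

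For $\ell=2^j$ with $j\in\mathbb Z$, partition $X$ by assigning each point to a nearest point of an $(\ell/16)$-net. The parts have diameter at most $\ell/8$, so they are cells when activated at time $\ell$. Call two cells *neighbors* if they contain points at a distance in $(\ell/2,4\ell)$. Each cell has $O(1)$ neighbors, and all distances between neighboring cells lie in $(\ell/4,5\ell)$.

A remaining triangle with entry time in $[\ell,2\ell)$ has its vertices in three pairwise neighboring cells, and its $g$-value equals its entry time. Take the products of all such triples of cells, at all scales. Each pair of points occurs in $O(1)$ faces, so the total area is $O(N^2)$.

These products can be listed in $\tilde O(N^2)$ time. The prefixes of a farthest-point ordering give nets at all scales, and the nearest-point partitions for all prefixes take $O(N^2)$ time. A pass through the pairs of points then finds all neighboring cells.

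In each product, apply Lemma B.3 to the three faces, and group the triples according to their three rectangles. Each group is a block. A pair of coordinates determines one rectangle and leaves $O(\log^2N)$ choices for the other two. Hence these blocks have total area $\tilde O(N^2)$. They can be listed in that time by indexing each element by the pairs of rectangles that contain it.

The blocks form a covering family. Part 1 of Lemma B.4 finds their earliest triples in $\tilde O(N^\omega)$ time, and (4) completes the proof. ∎

## C Proof of Theorem 5.1

*Proof of part 1.* Let $\delta=1/(5n^2)$. For $1\le i\le n$, take
$$
a_i=(3i\delta,0),\qquad b_i=(3i\delta,1),\qquad c_i=(3i\delta,-1).
$$
Give $a_i$ the weight $1-\delta$ and the other points the weight $0$, and consider time $t=1$.

The points $b_i$ span a simplex, as do the points $c_i$, and $b_i$ is adjacent to $c_j$ exactly when $i=j$. The complex on these $2n$ points consists of two simplices joined by $n$ edges. It is homotopy equivalent to a wedge of $n-1$ circles; compare Goff (2011).

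The points $a_i$ are pairwise nonadjacent. Each is adjacent to all $b_j$ and $c_j$, since $1+(3n\delta)^2\le(1+\delta)^2$. The whole complex is therefore the join of the previous one with $n$ isolated points, and $\beta_2=(n-1)^2$. ∎

The other two parts use a common construction. Take a graph whose vertices are partitioned into independent sets $W_0,\dots,W_k$, each of size at most $n$, and number the vertices in each part. Within a part, let the distance between the $i$th and $j$th vertices be $|i-j|/n$. Between parts, let it be $1$ for an edge and $1+1/n$ otherwise.

This is a metric, because any two cross distances differ by at most the smallest positive distance. Its spread is at most $n+1$. Each part is isometric to a subset of the line, so the doubling constant is at most $5(k+1)$. Its Rips complex $K$ at time $1/2$ is the clique complex of the graph obtained by making each part complete. Call a $k$-simplex *transversal* if it meets all parts.

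*Proof of part 2.* For $k=1$, use a perfect matching. Let $k\ge2$. Gowers and Janzer (2021) proved that there are graphs on $N$ vertices with $N^{k-o(1)}$ cliques of order $k+1$, in which every clique of order $k$ lies in at most one clique of order $k+1$. Some partition into $k+1$ parts makes a constant fraction of these cliques transversal, as a random partition shows. Delete the edges within parts and form $K$.

Every transversal simplex is maximal in $K$. Otherwise one of its vertices could be replaced by another from the same part, and a clique of order $k$ would have two extensions.

Remove the transversal simplices to obtain a subcomplex $K'$. It is the union of the $k+1$ subcomplexes that each omit one part. These subcomplexes and their intersections are Rips complexes of doubling metrics. By Theorem 4.1 in degree $k-1$, their Betti numbers in degrees at most $k-1$ are $\tilde O(N^{k-1})$. Repeated use of the Mayer–Vietoris sequence gives $\beta_{k-1}(K')=\tilde O(N^{k-1})$.

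In the exact sequence
$$
H_k(K)\longrightarrow H_k(K,K')\longrightarrow H_{k-1}(K'),
$$
the middle term has the transversal simplices as a basis. Hence $\beta_k(K)\ge N^{k-o(1)}-\tilde O(N^{k-1})=N^{k-o(1)}$. ∎

*Proof of part 3.* Given a graph, let $W_0,W_1,W_2$ be copies of its vertex set, and join vertices in different copies when the originals are adjacent. For each $i$ modulo $3$, add to $W_i$ one new vertex, adjacent only to all the old vertices of $W_{i+1}$. The new vertices lie in no transversal triangle. They ensure that the edges between any two parts belong to a single component of the corresponding bipartite graph.

Form $K$ and contract each of the three simplices $W_i$ to a point, which preserves homology. The triangles meeting exactly two parts identify all edges between those parts in homology. This leaves three edge classes, which form one cycle, and any transversal triangle fills that cycle. Thus $H_1(K)=0$ if and only if the original graph contains a triangle.

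The metric has $O(n)$ points, is $15$-doubling, and is constructed in $O(n^2)$ time. Its degree-one diagram determines whether $H_1(K)=0$. ∎
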